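# Halving the Confidence Penalty: The Optimal Constant in Pessimistic Policy Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model selection returns the candidate policy with the largest lower confidence limit. Its guarantee is that the selected value falls short of each candidate's value by at most $c$ of that candidate's standard errors. We ask how small the multiplier $c$ can be for $L$ candidates whose estimation errors span $d$ dimensions. For $L\ge 2^{d/2}$, the answer is $(1/2+o(1))\sqrt d$. The best rule based on simultaneous confidence limits needs $(1+o(1))\sqrt{d(1-L^{-2/d})}$, which is up to twice as large. The optimum is attained by a sequential procedure that tests the current winner on a fresh chunk of data and corrects all estimates after each failed test. The matching lower bound uses random spherical codes and holds for every selection rule in a finite Markov decision process. For smaller exponential values of $L$, we determine the multiplier within 9% and show that confidence limits remain strictly suboptimal.

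## 1 Introduction

Offline reinforcement learning (RL) usually ends with a choice among trained policies, made from logged data alone. Yang, Qi, Cui and Chen (2021) proposed pessimistic model selection (PMS) for this task. PMS computes a doubly robust value estimate for each of $L$ candidates and maximizes a lower confidence limit. Their Corollary 1 is an asymptotic guarantee of the form

$$
\Pr\Big(\mathcal V(\pi_{\hat l})\ge \max_{l\le L}\big\{\mathcal V(\pi_l)-c\,\sigma_l/\sqrt n\big\}\Big)\ge 1-\alpha, \tag{1}
$$

where $\sigma_l/\sqrt n$ is the standard error of candidate $l$. At overall level $\alpha$, their multiplier is $c=2z_{\alpha/(2L)}\approx 2\sqrt{2\log L}$.

Two improvements are already known. The leading factor 2 is unnecessary, and the Bonferroni quantile can be replaced by one that accounts for correlation. Correlation matters because all candidates are evaluated on the same data. If the covariance of the estimates has rank $d$, these improvements give Scheffé's multiplier $(1+o(1))\sqrt d$, however large $L$ is.

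We show that another factor of 2 can be gained, and no more. Since the loss in (1) scales as $n^{-1/2}$, the same worst-case guarantee then needs a quarter of the data. Our contributions are as follows.

- We give a rule, corrected pessimistic selection (CPS), with multiplier $(1/2+o(1))\sqrt d$ for any number of candidates and any standard errors. It also reports a valid lower confidence limit for the selected value.
- We prove that no rule does better once $L\ge2^{d/2}$. Further candidates therefore do not make selection harder, to first order.
- We show that every rule that subtracts covariance-based penalties from the estimates is strictly suboptimal when $L$ is exponential in $d$. Its loss approaches a factor of 2 as $L^{1/d}\to\infty$.

## 2 Related Work

**Pessimistic selection.** The closest upper bound is due to Chernozhukov, Lee, Rosen and Sun (2025). They maximize a simultaneous lower confidence band calibrated to the correlation matrix. For $d$-dimensional errors, their bounds on regret and on the reported value have multiplier $(1+o(1))\sqrt d$. Theorem 1 halves both.

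Xiao et al. (2021) justify pessimism for independent arms through a weighted minimax criterion. Li, Ma and Srebro (2022) show that the order $\sqrt d$ of ellipsoidal pessimism is minimax in linear bandits, up to logarithmic factors. These results do not identify the leading constant. Gaussian limits of selection problems are studied by Hirano and Porter (2009) and, for general covariances, by Joo (2025).

**Sources of the techniques.** The quantity $\sqrt{d(1-L^{-2/d})}$ is the spherical cap bound used in post-selection inference (Berk et al., 2013; Zhang, 2017). The upper bound in Theorem 3 follows from it and is included for comparison. Projection onto accumulating half-spaces is classical (Haugazeau, 1968), and loops that test and then correct an estimate appear in Hardt and Rothblum (2010) and Hébert-Johnson et al. (2018).

Our lower bound uses the spherical codes of Shannon (1959). It is guided by the fact that a random code above capacity is as hard to estimate as a Gaussian signal (Merhav, Guo and Shamai, 2010). The mixture rule in Section 6 is a mean-variance portfolio, related to $\chi^2$ regularization (Huang et al., 2025).

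## 3 Background and Notations

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$ and value $\mathcal V(\pi)=(1-\gamma)\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t$. The data are $n$ independent trajectories. The candidates $\pi_1,\dots,\pi_L$ are fixed, for example because they were trained on separate data.

Under standard conditions, doubly robust value estimates are jointly asymptotically normal with some covariance $\Sigma/n$. Write $\Sigma=AA^\top$, where $A\in\mathbb R^{L\times d}$ has nonzero rows $a_l$. Put $\sigma_l=|a_l|$ and $u_l=a_l/\sigma_l$. Multiplying values and estimates by $\sqrt n$ gives the limit model

$$
X=\mu+Ag,\qquad g\sim\mathcal N(0,I_d), \tag{2}
$$

where $\mu\in\mathbb R^L$ is unknown. We work in (2) and return to MDPs in Proposition 1.

Fix $\alpha\in(0,1)$. A possibly randomized rule $\hat l(X)$ *has multiplier $c$* if

$$
\Pr\big(\mu_{\hat l}\ge\max_l\{\mu_l-c\sigma_l\}\big)\ge1-\alpha\quad\text{for every }\mu\in\mathbb R^L.
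$$

Let $c^*(L,d)$ be the supremum over $A$ of the infimum of attainable multipliers.

A *penalty rule* maximizes $X_l-p_l$, where $p\in\mathbb R^L$ is any function of $A$ and $\alpha$. This class contains PMS, greedy selection and correlation-adjusted confidence bands. Define $c_{\rm pen}(L,d)$ in the same way as $c^*(L,d)$, allowing only penalty rules.

Asymptotic statements about these constants assume $d\to\infty$ and $L^{2/d}\to\Lambda\in(1,\infty]$. We write

$$
r_\Lambda=\sqrt{1-1/\Lambda},\qquad h(q)=\begin{cases}\sqrt{q(1-q)},&0\le q\le1/2,\\ 1/2,&q>1/2.\end{cases}
$$

## 4 Corrected Pessimistic Selection (CPS)

### 4.1 Difficulties and Challenges

A guarantee like (1) needs two properties. The selected candidate must not be overestimated, and the comparator must not be underestimated by much. A simultaneous band enforces the first property for all candidates, which can lower the comparator by $\sqrt d$ standard errors.

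Fresh data can check the selected candidate much more cheaply. However, if a refuted winner is simply discarded, exponentially many other overestimated candidates may take its place. Each refutation must therefore correct the other estimates as well. The difficulty is to bound the total damage these corrections do to the unknown comparator.

### 4.2 Sequential Correction

Set

$$
O=\lceil2d^{2/5}\rceil,\quad \epsilon=\tfrac12d^{-1/5},\quad z=\sqrt{2\log\tfrac{8O+6}{\alpha}},\quad w=z\sqrt{O/\epsilon},\quad B=\frac{\sqrt d+z}{\sqrt{1-\epsilon}}.
$$

Split the data into a main chunk of fraction $f_0=1-\epsilon$ and $O$ validation chunks of fraction $f_o=\epsilon/O$. They yield estimates

$$
X^o=\mu+Ag_o,\qquad g_o\sim\mathcal N(0,I_d/f_o)\ \text{ independent},\qquad o=0,\dots,O.
$$

This split is available in (2) by randomization. For independent standard Gaussian vectors $\xi_0,\dots,\xi_O$, the vectors $X^o=X+A\big(\xi_o/\sqrt{f_o}-\sum_i\sqrt{f_i}\,\xi_i\big)$ have the stated joint law.

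For a direction $v=\sum_l\lambda_la_l$, we can compute

$$
T_o(v)=\sum_l\lambda_l(X^0_l-X^o_l)=v\cdot(g_0-g_o).
$$

This measures the main chunk's error $g_0$ along $v$. The algorithm maintains a convex set $C$ of plausible values of $g_0$ and subtracts its shortest element.

> **Algorithm 1 (CPS).** Start with $C=\mathbb R^d$. For $o=1,\dots,O$:
>
> 1. Let $s$ be the point of smallest norm in $C$, and set $Y=X^0-As$.
> 2. Choose $\hat l\in\arg\max_l\{Y_l-3w\sigma_l\}$, and set $v=u_{\hat l}$.
> 3. If $T_o(v)\le v\cdot s+2w$, then $v$ *passes*. Return $\hat l$ and $U=Y_{\hat l}-3w\sigma_{\hat l}$.
> 4. Otherwise, intersect $C$ with the half-space $\{s':v\cdot s'\ge T_o(v)-w\}$.
>
> If $C$ becomes empty or no round passes, return any candidate and $U=-\infty$.

The factor $1/2$ comes from Thales' theorem. Whenever $g_0\in C$, the point $s$ lies in the ball with diameter $[0,g_0]$. This ball has radius about $\sqrt d/2$, and its center is almost orthogonal to any fixed comparator. The comparator's estimate therefore drops by at most about $\sqrt d/2$ standard errors, however many corrections are made.

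## 5 Theoretical Results

All proofs are in Appendix B. We begin with the guarantee for CPS.

**Theorem 1.** *Let $c_d=\tfrac12\sqrt d+10\,z\,d^{3/10}$. For every $L$, $d$, $A$ and $\mu$, with probability at least $1-\alpha$, Algorithm 1 returns $\hat l$ and $U$ such that*

$$
\mu_{\hat l}\ \ge\ U\ \ge\ \max_l\{\mu_l-c_d\sigma_l\}.
$$

Since $z$ is of order $\sqrt{\log d}$, we have $c_d=(1/2+o(1))\sqrt d$. The next result applies to all rules. Below its threshold, the success probability tends to zero.

**Theorem 2.** *Fix $\beta<h(1-1/\Lambda)$. There are matrices $A$ with unit rows, and finitely supported priors on $\mu$, under which*

$$
\sup_{\hat l}\ \Pr\big(\mu_{\hat l}\ge\max_l\mu_l-\beta\sqrt d\big)\to0 .
$$

For penalty rules the threshold is higher.

**Theorem 3.** *We have $c_{\rm pen}(L,d)/\sqrt d\to r_\Lambda$.*

Together these give our main result.

**Corollary 1.** *If $\Lambda\ge2$, then for every fixed $\alpha\in(0,1)$,*

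$$
\frac{c^*(L,d)}{\sqrt d}\to\frac12,\qquad \frac{c_{\rm pen}(L,d)}{c^*(L,d)}\to2r_\Lambda\in[\sqrt2,2].
$$

To carry the upper bound over to offline RL, we use an expansion of the kind given for doubly robust estimates in Lemma 1 of Yang et al. (2021). The MDP may vary with $n$.

**Assumption 1.** The estimates for a chunk use only that chunk and earlier ones. Their error vector equals the chunk average of a centered, uniformly bounded function $\phi_n$ of a trajectory, plus $o_p(n^{-1/2})$. Moreover, $\operatorname{Cov}(\phi_n)\to\Sigma$, where $\Sigma$ has rank at most $d$ and a positive diagonal. The main chunk provides a consistent positive semidefinite estimate $\hat\Sigma$.

**Proposition 1.** *Fix $L$ and $d$, and let $n\to\infty$.*

*(a) Under Assumption 1, run CPS in $\mathbb R^L$ with $A=(\hat\Sigma+\eta I)^{1/2}$ and the tuning for dimension $d$. For every sufficiently small fixed $\eta>0$, guarantee (1) holds asymptotically with $c=c_d$.*

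*(b) Every instance of (2) is the limit of doubly robust estimates in a family of finite MDPs. In these families, Theorem 2 holds in the limit for all rules that use the raw trajectories.*

## 6 Two Refined Approaches

**Fewer candidates.** When $L$ is smaller, a second test protects the comparator further. Fix $\beta>0$. In each round, form the set

$$
K=\{l:u_l\cdot s\ge\beta B\}
$$

of candidates whose estimates have been lowered heavily. If $K$ is nonempty, let $m$ be the point of smallest norm in the convex hull of $\{u_l:l\in K\}$, and also test the direction $v=-m$. Add a half-space for each direction that fails, and stop only when all directions tested in the round pass.

**Theorem 4.** *Suppose $\Lambda<3/2$ and $h(\Lambda-1)<\beta<1/2$. The refined rule has multiplier $(\beta+o(1))\sqrt d$, uniformly in $A$. Consequently, for every $\Lambda\in(1,\infty]$,*

$$
h(1-1/\Lambda)\le\liminf\frac{c^*(L,d)}{\sqrt d}\le\limsup\frac{c^*(L,d)}{\sqrt d}\le h(\Lambda-1)<r_\Lambda .
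$$

*The ratio $h(\Lambda-1)/h(1-1/\Lambda)$ is at most $\sqrt{32/27}<1.09$.*

Penalty rules are thus strictly suboptimal at every exponential growth rate of $L$.

**No remainder term.** For expected regret, the constant $1/2$ is attainable in every dimension without splitting the data. Let $\hat q$ maximize $q^\top X-\frac\lambda2q^\top\Sigma q$ over probability vectors $q$, and draw $\hat l$ from $\hat q$.

**Proposition 2.** *For every $\mu$, $l$ and $\lambda>0$,*

$$
\mu_l-\mathbb E\mu_{\hat l}\le\frac d{4\lambda}+\frac{\lambda\sigma_l^2}4 .
$$

*In particular, $\lambda=\sqrt d/\max_l\sigma_l$ gives expected regret at most $\frac12\sqrt d\,\max_l\sigma_l$.*

By Theorem 2, no smaller constant works for all $L$ and $d$.

## 7 Numerical Comparison

The table evaluates the limiting formulas for $c/\sqrt d$.

| $\Lambda=\lim L^{2/d}$ | Guarantee of Yang et al. | Best penalty rule | Best rule |
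|---|---|---|---|
| 1.1 | 0.617 | 0.302 | between 0.287 and 0.300 |
| 1.5 | 1.274 | 0.577 | between 0.471 and 0.500 |
| 2 | 1.665 | 0.707 | 0.5 |
| 4 | 2.355 | 0.866 | 0.5 |
| $\infty$ | $\infty$ | 1 | 0.5 |

## 8 Conclusion

For candidate sets of size at least $2^{d/2}$, the multiplier in the PMS guarantee can be reduced to half of Scheffé's, and no further. No choice of covariance-based penalties reaches this limit, whereas sequential testing and correction does. The exact constant for $1<\Lambda<2$ remains open within the range given by Theorem 4.

## Appendix A. Comments on Asymptotic Results

For MDPs, we first let $n\to\infty$ and then $d\to\infty$. The constants are worst-case over covariances, and we do not claim that CPS beats PMS on every instance. The remainder in Theorem 1 is large for moderate $d$.

We study the selection step and do not treat retraining the candidates on the evaluation data. Our guarantees are uniform in the value differences. Under Assumption 2 of Yang et al. (2021), those differences are $o_p(n^{-1/2})$, so every rule satisfies (1) asymptotically. The multiplier matters when values can differ on the scale of their standard errors.

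## Appendix B. Technical Proofs

### B.1 Two lemmas

Let $a$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$, and let $P$ project onto a fixed plane. Then $|Pa|^2$ has the $\mathrm{Beta}(1,(d-2)/2)$ law, so

$$
\Pr(|Pa|^2\ge t)=(1-t)^{(d-2)/2},\qquad 0\le t\le 1. \tag{3}
$$

The angle of $Pa$ is uniform and independent of its length.

**Lemma 1.** *Let $L^{2/d}\to\Lambda$, $r=r_\Lambda$ and $0<\delta<r$. Each of the following holds with probability tending to one.*

*(a) For fixed unit vectors $v_1,\dots,v_L$, we have $\max_kv_k\cdot g\le(r+\delta)|g|$. The convergence is uniform in the vectors.*

*(b) For independent uniform unit vectors $a_1,\dots,a_L$ and a fixed unit vector $e$, all the products $a_k\cdot e$ are at most $r+\delta$, and at least $d$ of them are at least $r-\delta$.*

*Proof.* The upper bounds are trivial if $r+\delta\ge1$. Otherwise, by (3), they fail with probability at most $L(1-(r+\delta)^2)^{(d-2)/2}\to0$.

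Next, take a plane containing $e$. We have $a\cdot e\ge r-\delta$ whenever $|Pa|\ge r-\delta/2$ and the angle between $Pa$ and $e$ is below a small constant. By (3), the number of such $a_k$ is binomial with mean at least a constant times $L(1-(r-\delta/2)^2)^{(d-2)/2}$. This mean grows at least exponentially in $d$, so Chebyshev's inequality completes the proof. ∎

For either version of the algorithm and a fixed index $j$, let $\mathcal E$ be the event that

$$
|g_0|\le B,\qquad |u_j\cdot g_0|\le\sqrt2\,z,\qquad |v\cdot g_o|\le w\ \text{ for every round } o \text{ and every } v\text{ tested in it}.
$$

A tested direction has norm at most one and is determined by the earlier chunks. Gaussian concentration bounds each of the at most $4O+3$ tail probabilities involved by $e^{-z^2/2}$. Hence $\Pr(\mathcal E)\ge1-\alpha/2$.

**Lemma 2.** *On $\mathcal E$, either version stops with a passing round. In that round,*

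$$
|s|^2\le s\cdot g_0,\qquad v\cdot(g_0-s)\le3w\ \text{ for each tested }v, \tag{4}
$$

*and*

$$
\mu_{\hat l}\ \ge\ U\ \ge\ \mu_j-\sigma_j\{u_j\cdot(s-g_0)+3w\}. \tag{5}
$$

*Proof.* Let $C_o$ and $s_o$ be the set and its shortest point at the start of round $o$. Since $v\cdot g_0\ge T_o(v)-w$, every added half-space contains $g_0$. The optimality condition for $s_o$ is

$$
s_o\cdot(y-s_o)\ge0\qquad\text{for all }y\in C_o. \tag{6}
$$

Taking $y=g_0$ gives the first part of (4), and also $|s_o|\le B$.

If $v$ fails in round $o$, then $v\cdot s_{o+1}\ge T_o(v)-w>v\cdot s_o+w$. Thus $|s_{o+1}-s_o|>w$. Taking $y=s_{o+1}$ in (6) gives $|s_{o+1}|^2>|s_o|^2+w^2$. Failure in all $O$ rounds would imply

$$
|s_{O+1}|^2>Ow^2=O^2z^2/\epsilon\ge8dz^2\ge2(\sqrt d+z)^2\ge B^2,
$$

where we used $d,z\ge1$. This contradicts $g_0\in C_{O+1}$.

A passing direction satisfies $v\cdot g_0\le T_o(v)+w\le v\cdot s+3w$, which completes (4).

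Finally, $Y_l=\mu_l+\sigma_lu_l\cdot(g_0-s)$ for every $l$. Applying (4) to $v=u_{\hat l}$ gives $U\le\mu_{\hat l}$. The choice of $\hat l$ gives $U\ge Y_j-3w\sigma_j$. This proves (5). ∎

### B.2 Proof of Theorem 1

Let $j$ maximize $\mu_l-c_d\sigma_l$. This index is not random. On $\mathcal E$, the first part of (4) is equivalent to $|s-g_0/2|\le|g_0|/2$. Therefore

$$
u_j\cdot(s-g_0)=u_j\cdot(s-g_0/2)-\tfrac12u_j\cdot g_0\le B/2+z/\sqrt2 .
$$

Since $\epsilon\le1/2$, we have $B\le(1+\epsilon)(\sqrt d+z)$. Since $O\le3d^{2/5}$, we have $w\le\sqrt6\,z\,d^{3/10}$. It follows that

$$
B/2+z/\sqrt2+3w\le\tfrac12\sqrt d+9.1\,z\,d^{3/10}<c_d. \tag{7}
$$

Substituting into (5) proves the theorem. ∎

### B.3 Proof of Theorem 2

**The prior.** Choose $r\in(0,r_\Lambda)$ with $r\sqrt{1-r^2}>\beta$. For small $\delta>0$, put

$$
\rho=r-2\delta,\qquad \tau=\frac{\rho}{\sqrt{1-\rho^2}},\qquad t=r^2+\sqrt{7\delta}.
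$$

As $\delta\to0$, we have $\tau(1-t)\to r\sqrt{1-r^2}$. Fix $\delta<\min\{r/3,1-r\}$ such that $\tau(1-t)>\beta$.

Let $L_0=\lceil(1-r^2)^{-d/2}\rceil$, which is at most $L$ for large $d$. It suffices to construct $L_0$ candidates, since the others can be duplicates. Draw $a_1,\dots,a_{L_0}$ independently and uniformly from the unit sphere, and draw $J$ uniformly from $\{1,\dots,L_0\}$. Set

$$
\theta=\tau\sqrt d\,a_J,\qquad\mu=A\theta,\qquad x=\theta+g,\qquad e=x/|x|.
$$

We reveal $x$ to the rule, which can then compute $X=Ax$. Candidate $k$ has regret $\tau\sqrt d\,(1-a_k\cdot a_J)$. Success therefore requires $a_k\cdot a_J>t$.

**Typical configurations.** Define

$$
\mathcal B=\{j:r-3\delta\le a_j\cdot e\le r-\delta\}.
$$

The following three statements hold with probability tending to one.

1. $J\in\mathcal B$.
2. Every row has $a_k\cdot e\le r+\delta$, and at least $d$ rows have $a_k\cdot e\ge r-\delta$.
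3. For every $k$, fewer than $M$ rows $a_j$ with $j\notin\{k,J\}$ have squared projection at least $r^2+\delta$ on $\operatorname{span}(e,a_k)$. Here $M$ is a constant depending only on $r$ and $\delta$.

Statement 1 holds because $a_J\cdot e\to\tau/\sqrt{1+\tau^2}=\rho$ in probability. Given $(J,a_J,x)$, the other rows are independent and uniform. Statement 2 thus follows from statement 1 and Lemma 1(b).

For statement 3, condition also on $a_k$. By (3), the count is binomial with mean at most

$$
L_0(1-r^2-\delta)^{(d-2)/2}\le \exp(-\zeta d)
$$

for some $\zeta>0$ and all large $d$. It reaches $M$ with probability at most $\exp(-M\zeta d)$. Choose $M$ so that $L_0\exp(-M\zeta d)\to0$, and take a union bound over $k$.

**No candidate is close to many members of $\mathcal B$.** Suppose the three statements hold, and fix $k$. Let $j\in\mathcal B\setminus\{k,J\}$ be an index not counted in statement 3. Splitting the inner product into its parts along and orthogonal to $e$ gives

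$$
a_k\cdot a_j\le(r+\delta)(r-\delta)+\sqrt{r^2+\delta-(r-3\delta)^2}\le t .
$$

Let $G$ be the event that statement 2 holds and that, for every $k$, at most $M+1$ indices $j\in\mathcal B$ have $a_k\cdot a_j>t$. This event depends only on $(A,x)$, and we have shown that $\Pr(G)\to1$.

**The posterior.** Given $(A,x)$, the probability that $J=j$ is proportional to $\exp(\tau\sqrt d\,a_j\cdot x)$. On $G$, at least $d$ indices are at least as probable as any member of $\mathcal B$. Each member of $\mathcal B$ therefore has posterior probability at most $1/d$. Consequently,

$$
\mathbb E\max_k\Pr(a_k\cdot a_J>t\mid A,x)\le\Pr(J\notin\mathcal B)+\Pr(G^c)+\frac{M+1}d\to0 .
$$

For each $d$, fix a matrix $A$ whose conditional expectation is at most this average. The bound then applies to every rule for that $A$, including randomized rules. ∎

### B.4 Proof of Theorem 3

Write $r=r_\Lambda$ and fix $0<\delta<r/3$. Recall that $|g|/\sqrt d\to1$ in probability.

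For the upper bound, take $p_l=(r+2\delta)\sqrt d\,\sigma_l$ and fix a comparator $j$. By Lemma 1(a), with probability tending to one, $X_l-p_l\le\mu_l$ for all $l$, and also $u_j\cdot g\ge-\delta\sqrt d$. On this event,

$$
\mu_{\hat l}\ge X_{\hat l}-p_{\hat l}\ge X_j-p_j\ge\mu_j-(r+3\delta)\sqrt d\,\sigma_j .
$$

For the lower bound, Lemma 1(b) and averaging give matrices $A$ with unit rows for which $\max_ka_k\cdot g\ge(r-2\delta)\sqrt d$ with probability tending to one. Given any penalty vector $p$, let $j$ maximize $p_l$, and put $\Delta=(r-3\delta)\sqrt d$. Set $\mu_j=p_j+\Delta$, and set $\mu_k=p_k$ for $k\ne j$.

With probability tending to one, uniformly in $p$,

$$
X_j-p_j=\Delta+a_j\cdot g<\max_ka_k\cdot g\le\max_k(X_k-p_k).
$$

The rule then selects some $k\ne j$ and loses $\Delta+p_j-p_k\ge\Delta$. Letting $\delta\to0$ proves the theorem. ∎

### B.5 Proof of Proposition 1

**(a)** Let $\mu$ and $X^o$ be $\sqrt n$ times the true values and the chunk estimates. Define $g_o=A^{-1}(X^o-\mu)$. Lemma 2 is deterministic and does not depend on the ambient dimension, so it still applies.

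The limit law of $g_o$ is $\mathcal N(0,D/f_o)$, where

$$
D=(\Sigma+\eta I)^{-1/2}\,\Sigma\,(\Sigma+\eta I)^{-1/2}.
$$

We have $D\preceq I$ and $\operatorname{tr}D\le d$. For $o\ge1$, the leading term of $X^o-\mu$ is independent of $A$ and of the direction tested in round $o$. The central limit theorem therefore gives the same tail bounds as before in the limit, so $\liminf\Pr(\mathcal E)\ge1-\alpha/2$.

The row norms of $A$ converge in probability to $\sqrt{\sigma_l^2+\eta}$. For small $\eta$, the strict inequality in (7) absorbs this inflation.

**(b)** Let $e_1,\dots,e_{d+1}\in\mathbb R^d$ be the vertices of a regular simplex whose uniform distribution has mean zero and identity covariance. Put $\kappa=(1-\gamma)/(1-\gamma^3)$ and $H=\max_{l,i}|a_l\cdot e_i|$. For $b\in\mathbb R^L$, $\theta\in\mathbb R^d$ and large $n$, define an MDP that repeats three steps.

1. In the initial state, action $l\in\{1,\dots,L\}$ pays $b_l/(\kappa\sqrt n)$ and leads to a common second state.
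2. The second state has one action, which pays zero. It leads to state $i\in\{1,\dots,d+1\}$ with probability $(1+\theta\cdot e_i/\sqrt n)/(d+1)$.
3. In state $i$, two actions pay $\pm H/(\kappa\gamma^2)$ and return to the initial state.

Policy $\pi_l$ takes action $l$ in the initial state. In state $i$, it takes the positive action with probability $(1+a_l\cdot e_i/H)/2$. Summing the discounted rewards gives

$$
\sqrt n\,\mathcal V(\pi_l)=b_l+a_l\cdot\theta .
$$

The data are $n$ trajectories of length three under the uniform behavior policy. Let $I_k$ be the third state of trajectory $k$, and let $x_n=n^{-1/2}\sum_ke_{I_k}$. Only the second step has a nonzero temporal-difference error, and its density ratio is $3\kappa\gamma$. Thus $\sqrt n$ times the doubly robust estimate, with the true nuisance functions, is $b_l+a_l\cdot x_n$. Since $x_n\Rightarrow\mathcal N(\theta,I_d)$, this realizes (2) with $\mu=b+A\theta$.

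Now take $b=0$ and the prior points $\theta_j=\tau\sqrt d\,a_j$ from B.3. Under $\theta=0$, the likelihood ratios of the full data satisfy

$$
\ell_{n,j}=\prod_{k\le n}\big(1+\theta_j\cdot e_{I_k}/\sqrt n\big)=\exp\{\theta_j\cdot x_n-|\theta_j|^2/2+o_p(1)\}.
$$

Their second moments equal $(1+|\theta_j|^2/n)^n$, so they are uniformly integrable. The average success probability of any rule is at most

$$
\mathbb E_0\max_k\frac1{L_0}\sum_j\ell_{n,j}\,\mathbf 1\{a_k\cdot a_j>t\}.
$$

By weak convergence and uniform integrability, this tends to the corresponding Gaussian quantity, which was bounded in B.3. ∎

### B.6 Proof of Theorem 4

Write $r=r_\Lambda$ and $\beta^2=q(1-q)$, where $\Lambda-1<q<1/2$. Since $\Lambda-1=r^2/(1-r^2)$, we have $r^2<q/(1+q)$. We can therefore fix $\delta\in(0,r)$ with

$$
(r+\delta)\sqrt{1-q^2}<\beta. \tag{8}
$$

Fix a comparator $j$. For each $k$, write $u_k=t_ku_j+\sqrt{1-t_k^2}\,v_k$, where $t_k=u_k\cdot u_j$ and $v_k$ is a unit vector. By Lemma 1(a), for large $d$, the event

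$$
\mathcal E\cap\{\max_kv_k\cdot g_0\le(r+\delta)B\}
$$

has probability at least $1-\alpha$. We work on this event. Note that $z$ and $w$ are $o(B)$, and that $B=(1+o(1))\sqrt d$.

We claim that $j\notin K$ in the final round. Suppose otherwise, so that $\beta B\le u_j\cdot s\le B$. Put $y=|s|^2/B^2\le1$. Split $s\cdot g_0$ in (4) into its parts along and orthogonal to $u_j$. This gives

$$
y\le\sqrt2\,z/B+\sqrt{y-\beta^2}.
$$

Squaring gives $(y-q)(y-(1-q))\le o(1)$, and hence $y\le1-q+o(1)$.

Write $m=\sum_{k\in K}\lambda_ku_k$ as a convex combination. The definition of $K$ gives $m\cdot s\ge\beta B$. Since $m$ is the shortest point of a convex set containing $u_j$,

$$
m\cdot u_j\ge|m|^2\ge\beta^2/y\ge q-o(1).
$$

By concavity of $t\mapsto\sqrt{1-t^2}$,

$$
\begin{aligned}
m\cdot g_0&\le\sqrt2\,z+(r+\delta)B\sum_k\lambda_k\sqrt{1-t_k^2}\\
&\le\sqrt2\,z+(r+\delta)B\sqrt{1-(m\cdot u_j)^2}\\
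&\le\big\{(r+\delta)\sqrt{1-q^2}+o(1)\big\}B .
\end{aligned}
$$

On the other hand, the direction $-m$ passed, so (4) gives $m\cdot g_0\ge m\cdot s-3w\ge(\beta-o(1))B$. For large $d$, this contradicts (8).

Thus $u_j\cdot s<\beta B$, and (5) gives the multiplier $\beta B+\sqrt2\,z+3w$. None of the remainders depends on $A$, $\mu$ or $j$.

The bounds on $c^*$ follow by letting $\beta\downarrow h(\Lambda-1)$, using Theorem 1 when $\Lambda\ge3/2$, and applying Theorem 2. It remains to compare the constants.

- If $r^2\le1/3$, then $h(\Lambda-1)^2=r^2(1-2r^2)/(1-r^2)^2<r^2$. The squared ratio of the upper and lower bounds is $(1-2r^2)/(1-r^2)^3$. Its maximum is $32/27$, attained at $r^2=1/4$.
- If $r^2\ge1/3$, then $h(\Lambda-1)=1/2<r$, and the squared ratio is at most $9/8<32/27$. ∎

### B.7 Proof of Proposition 2

Let $m=A^\top\hat q$ and $v=m-a_l/2$. First-order optimality of $\hat q$, in the direction of the $l$-th vertex, gives $X_l-\hat q^\top X\le\lambda\,m\cdot(a_l-m)$. Hence

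$$
\begin{aligned}
\mu_l-\hat q^\top\mu&\le g\cdot(m-a_l)+\lambda\,m\cdot(a_l-m)\\
&=g\cdot v-\lambda|v|^2-\tfrac12g\cdot a_l+\tfrac14\lambda\sigma_l^2\\
&\le\frac{|g|^2}{4\lambda}-\tfrac12g\cdot a_l+\tfrac14\lambda\sigma_l^2 .
\end{aligned}
$$

Taking expectations completes the proof. ∎
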